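# FROM UNCORRECTED CERTIFICATES TO DEFORMED EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A post hoc certificate bounds what an exchange of training examples can gain by the largest local prediction plus a curvature correction. The correction is known to be unnecessary when retrained utility is concave. We ask exactly which training losses need no correction. We answer this for subsets trained near the target's optimum, and for analytic losses with at least two parameters whose gradients have full rank in the data. The uncorrected certificate is valid precisely for exponential families and their logarithmic deformations, which include mixture likelihoods and log wealth. For the deformed losses, utility is not concave and some gains exceed their predictions, but every positive gain is bounded by the prediction for part of the same exchange. For all other losses, including ridge logistic and ridge least squares, two swaps can break the certificate, and the violation has the order of the known correction. If the certificate must hold for every declared family of alternatives, only exponential families remain, and a single target forces this conclusion.

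## 1 Introduction

Local scores predict how a target changes when training examples are exchanged (Koh & Liang, 2017). Anonymous (2027) turns these scores into a certificate for a selected subset. Sorting gives the largest predicted gain, and a one-sided correction covers gains that exceed their predictions. The correction can be dropped under concavity, as for quadratic training with a shared Hessian and a convex target.

That work also reports that its correction was rarely put to use. An audit of about 14 million retrained alternatives found no gain above its prediction, and uncorrected scores produced no observed false certificate on a logistic detection head. We ask which training losses allow the correction to be dropped as a matter of theorem.

Concavity is the natural guess, and it is too restrictive. The certificate compares the largest gain with the largest prediction, and different exchanges may attain the two. Near the target's optimum, an exchange can be underpredicted only if its gradients nearly cancel while its Hessians do not. If the exchanged examples have different scores, this cancellation includes unfavourable swaps, and omitting them raises the prediction. The critical exchanges are therefore those among equally scored examples. Requiring these to be harmless imposes a differential equation on the loss, which can be solved completely.

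1. **Zero correction without concavity.** We give verifiable conditions under which sorted scores alone bound regret at every radius, including global regret.
2. **Classification over exchange neighbourhoods.** The losses that need no correction are exactly the deformed exponential families. Every other loss needs a correction of order $(Q/k)^2$ at budget $k$, starting at radius $Q=2$.
3. **Classification over declared families.** Validity for every declared family characterizes ordinary exponential families. In particular, concavity for one target with a regular optimum forces an exponential family.

## 2 Background and Motivation

### 2.1 Background

**Certificates and concave utilities.** Under concavity, the uncorrected global certificate is the Frank–Wolfe gap (Jaggi, 2013). Convex selection objectives arise in gradient matching (Inane et al., 2026) and in data mixing as the model class becomes unrestricted (Thudi et al., 2025). The closest work is Anonymous (2027), whose setting and endpoint argument we use. Its Corollary A.2 treats common quadratics, and its Theorem B.11 shows that a correction is needed for the full swap in one constructed quadratic family. These results give sufficient conditions and a counterexample. We know of no earlier characterization.

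**Failures of local scores.** Hu et al. (2024) and Huang et al. (2025) exhibit failures of additive scores on groups of examples. Rubinstein & Hopkins (2025) quantify the accuracy of influence approximations. We study whether the errors can ever invalidate the sorted upper bound.

**Exponential families and their deformations.** Exponential families are characterized by sufficiency (Koopman, 1936), and the associated Bregman losses by having means as minimizers (Banerjee et al., 2005). Efron (1975) measures departure from them by regressing second derivatives on first derivatives. For likelihoods, the larger class found here consists of the $\alpha$-families of Amari (1985), also studied as $\lambda$-exponential families (Wong & Zhang, 2022). Gayen & Kumar (2023) obtain related power-law families from generalized sufficiency. These families and their flatness equation are known. Our contribution is their equivalence with certificate validity.

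### 2.2 Motivation

Failure of concavity shows that some gain exceeds its prediction. It does not show that the certificate fails, because maximizing over the neighbourhood supplies slack. A classification must measure this slack and determine when it can be exhausted.

## 3 Selection Decisions without a Correction

### 3.1 Decision target and the uncorrected certificate

A pool consists of examples $z_1,\dots,z_N\in\mathcal Z$, with repetitions allowed. The loss $\ell(z,\theta)$ includes any regularizer. For probability weights $w$ and a target loss $R$, put

$$L(\theta,w)=\sum_i w_i\ell(z_i,\theta),\qquad \theta(w)=\arg\min_{\theta\in\Theta}L(\theta,w),\qquad F(w)=-R(\theta(w)).$$

We call $\theta(w)$ the fit of $w$. Write $g=\nabla_\theta\ell$ and $A=\nabla^2_\theta\ell$. A size-$k$ subset $S$ has weights $w_S=k^{-1}\mathbf 1_S$, fit $\theta_S$ and training Hessian $H_S$. Its local scores $h_i$ are given by

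$$v=H_S^{-1}\nabla R(\theta_S),\qquad g_i=g(z_i,\theta_S),\qquad A_i=A(z_i,\theta_S),\qquad h_i=g_i^\top v.$$

A size-$k$ alternative $T$ has radius $|T\setminus S|$, gain $\Delta_T=F(w_T)-F(w_S)$ and prediction $\pi_T=h^\top(w_T-w_S)$. For $1\le Q\le\min(k,N-k)$, define

$$\mathrm{Reg}_{k,\le Q}(S)=\max_{|T\setminus S|\le Q}\Delta_T,\qquad \bar\Gamma_Q(S)=\max_{|T\setminus S|\le Q}\pi_T.$$

Both maxima include $T=S$, and sorting computes $\bar\Gamma_Q$. The *uncorrected certificate* is the inequality

$$\mathrm{Reg}_{k,\le Q}(S)\le\bar\Gamma_Q(S).\tag{1}$$

### 3.2 Training losses and targets

Call $\theta$ *regular* if some example $z$ has $g(z,\theta)=0$ and $\partial_zg(z,\theta)$ is surjective.

**Assumption 3.1** (Analytic training with full rank)**.** The sets $\mathcal Z\subseteq\mathbb R^n$ and $\Theta\subseteq\mathbb R^p$ are open and connected, and $\ell$ is real analytic on $\mathcal Z\times\Theta$. For every pool and weight vector, $L(\cdot,w)$ has exactly one stationary point. That point is the minimizer and has positive definite Hessian. At least one parameter is regular.

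This assumption holds throughout. By the implicit function theorem, regular parameters form an open set, on which $g(z(\theta),\theta)=0$ has smooth local solutions $z(\theta)$. Section 5 identifies regular parameters for standard models.

A $C^2$ target is *centred at* $\theta^*$ if $\nabla^2R(\theta^*)\succ0$ and the infimum of $R$ outside each neighbourhood of $\theta^*$ exceeds $R(\theta^*)$. Any strongly convex target is centred at its minimizer. We study subsets whose fits are near $\theta^*$, where target curvature is largest relative to the target gradient.

## 4 From Sorted Scores to a Classification

### 4.1 Zero correction without concavity

Fix a pool, a subset $S$ and a radius $Q$. Call $T$ *improving* if it has radius at most $Q$ and $\Delta_T>0$. Let $\mathcal B\subseteq\Theta$ be a convex set within distance $\varrho$ of $\theta_S$ that contains $\theta_S$ and all improving fits. Suppose that, on $\mathcal B$ and for every improving $T$,

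$$\|\nabla^2L(\cdot,w_T)\|\le\Lambda,\qquad \nabla^2R-\nabla^3L(\cdot,w_T)[v]\succeq mI.\tag{2}$$

Suppose also that for each level $\tau\in[\min_ih_i,\max_ih_i]$ there are a matrix $X_\tau$ and a vector $c_\tau$ with

$$\|X_\tau\|\le\chi,\qquad \|A_iv-X_\tau g_i-c_\tau\|\le\gamma|h_i-\tau|+\omega\quad\text{for all }i,\tag{3}$$

where $\chi,\gamma,\omega\ge0$.

**Theorem 4.1** (Certificate from score levels)**.** *Assume (2) and (3). If $2\gamma\varrho\le1$ and $m'=m-2\Lambda(\chi+\gamma\|v\|)>0$, then*

$$\boxed{\mathrm{Reg}_{k,\le Q}(S)\le\bar\Gamma_Q(S)+\frac{2\omega^2}{m'}\left(\frac Qk\right)^2.}\tag{4}$$

*If also $\gamma=\omega=0$, then $\Delta_T\le\max\{0,\pi_T\}$ for every $T$ of radius at most $Q$.*

Taking $\gamma=\chi=0$ charges all variation in $A_iv$ to the correction, as in Anonymous (2027). In (4), variation that is affine in the gradients is free. So is variation controlled by the distance between scores.

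### 4.2 The main classification

**Definition 4.2** (Deformed exponential family)**.** The loss is an *exponential family* if

$$\ell(z,\theta)=a(\theta)-\eta(\theta)^\top t(z)+c(z),\qquad \eta(\theta),\,t(z)\in\mathbb R^p.\tag{5}$$

It is a *deformed exponential family* if it has form (5) or, for a constant $\kappa\ne0$,

$$\ell(z,\theta)=-\kappa^{-1}\log\big(\eta(\theta)^\top t(z)\big),\qquad \eta(\theta),\,t(z)\in\mathbb R^{p+1}.\tag{6}$$

All displayed functions are analytic. No normalization is required, so both classes are closed under adding an analytic regularizer.

Call the loss *flat at* $\theta$ if there are a scalar $\kappa$, a matrix $C$ and a matrix-valued linear map $B$ such that

$$A(z,\theta)=\kappa\,gg^\top+B[g]+C,\qquad g=g(z,\theta),\qquad\text{for all }z.\tag{7}$$

Multiplying (7) by $v$ gives $A_iv=\kappa h_ig_i+B[g_i]v+Cv$. On each score level, this is affine in the gradient.

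**Theorem 4.3** (Losses that need no correction)**.** *Let $p\ge2$.*

1. *Suppose $\ell$ is a deformed exponential family. For every regular $\theta^*$, every target centred there and every compact $K\subset\mathcal Z$, there is $\delta>0$ such that (1) holds for all pools in $K$, all $k$ and $Q$, and all $S$ with $\|\theta_S-\theta^*\|\le\delta$.*

2. *Otherwise, $\ell$ fails to be flat on a dense subset of the regular parameters. At any regular $\theta^*$ where it is not flat, and for every target centred there, there are a compact $K$ and $c>0$ with the following property. For each small $\delta>0$ there is $\varepsilon_0>0$ such that, whenever $2\le Q\le\varepsilon_0k$, some pool in $K$ has a size-$k$ subset with $\|\theta_S-\theta^*\|\le\delta$ and*

$$\mathrm{Reg}_{k,\le Q}(S)\ge\bar\Gamma_Q(S)+c\,\delta^2\left(\frac Qk\right)^2.\tag{8}$$

In the first case, a subset near the optimum that is top-$k$ under its own scores is globally optimal. In the second, the order in (8) is exact: Theorem 4.1 with $\gamma=\chi=0$ and Lemma A.2 give a valid correction $O(\delta^2(Q/k)^2)$ for every loss.

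### 4.3 Declared families

Anonymous (2027) also allows an arbitrary declared family of alternatives. The uncorrected bound holds for all such families exactly when it holds for the pairs $\{S,T\}$, that is, when

$$\Delta_T\le\max\{0,\pi_T\}.\tag{9}$$

The other exchanges then supply no slack.

**Theorem 4.4** (One target forces an exponential family)**.** *Let $p\ge1$, and fix one target centred at a regular $\theta^*$. The following are equivalent.*

- *(a) For every compact $K\subset\mathcal Z$ there is $\delta>0$ such that (9) holds for all pools in $K$, all $k$, all $S$ with $\|\theta_S-\theta^*\|\le\delta$, and all $T$ of radius at most two.*
- *(b) The same statement holds at every radius.*
- *(c) The loss is an exponential family.*

Concavity of $F$ on every pool implies (a), and hence (5). The fit is then a function of the weighted mean of $t$, and concavity says that the target is convex in that mean. Thus the mechanism of the common quadratic example is the only source of concavity for these targets.

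## 5 Worked Instances and Boundaries

**Log wealth.** Let $z$ and $\theta$ range over the open unit ball, and for $\lambda>0$ set

$$\ell(z,\theta)=-\log(1+z^\top\theta)-\lambda\log(1-\|\theta\|^2).$$

Assumption 3.1 holds, and $z=0$ shows that $\theta=0$ is regular. The loss has form (6) with $\kappa=1$. It is not an exponential family, because $A$ is not affine in $g$ (Lemma B.2). For every target centred at a regular parameter, some two-swaps arbitrarily near the optimum therefore violate (9), while (1) holds at every radius.

The constants are explicit. With $x_i=z_i/(1+z_i^\top\theta_S)$, condition (3) holds with $\gamma=\max_i\|x_i\|$, $\chi=\gamma\|v\|$ and $\omega=0$. No correction is needed once $2\gamma\varrho\le1$ and $m>4\Lambda\gamma\|v\|$.

**Ridge logistic regression.** Let $\ell=\varphi(z^\top\theta)+\lambda\|\theta\|^2/2$, with $\varphi(s)=\log(1+e^{-s})$, $z\in\mathbb R^p$ and $p\ge2$. Stationarity places every fit in the ball $\lambda\|\theta\|^2\le\max_s s/(1+e^s)$. Every interior point is regular: take $z$ parallel to $\theta$, with margin on the increasing branch of $s/(1+e^s)$, and take $z=0$ at $\theta=0$.

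For $\theta\ne0$, restrict (7) to a line $z+re$ with $e\perp\theta$. The coefficient of $r^2$ gives $\varphi''=\kappa\varphi'^2$ at every margin. Since $\varphi''(s)/\varphi'(s)^2=e^s$, the loss is not flat. Hence (8) applies to every target centred at a nonzero interior point.

**Ridge least squares.** Here $g=x(x^\top\theta-y)+\lambda\theta$ and $A=xx^\top+\lambda I$. Taking $x=-\lambda\theta$ with residual one shows that every $\theta$ is regular. Doubling a nonzero $x$ and halving its residual preserves $g$ and changes $A$. The loss is nowhere flat, so for $p\ge2$, (8) applies to every centred target.

**Two swaps and two parameters are needed.** Let $\ell=\phi(\theta-z)$ on $\mathbb R^p\times\mathbb R^p$, with $\phi(x)=\|x\|^2/2+\sum_j\log\cosh x_j$. Every parameter is regular. The Hessian is a bounded, nonconstant, Lipschitz function of $g$, which ranges over $\mathbb R^p$. The loss is therefore nowhere flat. Let $M$ be the Lipschitz constant.

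For one swap, the second term on the right of (10) below is at most $M\Lambda\|v\|\|u\|^2$. Target curvature absorbs it near the optimum, so (1) holds at $Q=1$. For $p=1$, condition (3) holds with $\gamma=M$ and $\chi=\omega=0$, so (1) holds there at every radius.

## 6 Conclusion

Near the target's optimum, sorted scores certify a full exchange neighbourhood without correction exactly for deformed exponential families. They certify every declared family exactly for exponential families. For the remaining losses, a correction of the known order is necessary.

The classification concerns worst-case pools and does not estimate how often violations occur in data. Its necessity direction uses the rank condition, which generally excludes multiclass softmax heads. Theorem 4.1 uses neither that condition nor analyticity.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendices A–C contain the proofs.

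## A Endpoint calculus and score levels

For an alternative $T$, put

$$d=w_T-w_S,\qquad q_d=\sum_id_ig_i,\qquad H_d=\sum_id_iA_i,\qquad u=\theta_T-\theta_S.$$

The next identity is a variant of the calculation in Proposition I.1 of Anonymous (2027).

**Lemma A.1** (Endpoint identity)**.** *If the segment from $\theta_S$ to $\theta_T$ lies in $\Theta$, then*

$$\Delta_T=\pi_T+(H_dv)^\top u-\int_0^1(1-s)\,u^\top\big\{\nabla^2R-\nabla^3L(\cdot,w_T)[v]\big\}(\theta_S+su)\,u\,ds.\tag{10}$$

*Proof.* Since $\nabla L(\theta_S,w_T)=q_d$, expanding stationarity at $\theta_T$ gives

$$0=q_d+(H_S+H_d)u+\int_0^1(1-s)\nabla^3L(\theta_S+su,w_T)[u,u]\,ds.$$

Multiply by $v^\top$, using $v^\top q_d=\pi_T$ and $H_Sv=\nabla R(\theta_S)$. Substitute the resulting expression for $-\nabla R(\theta_S)^\top u$ into Taylor's formula for $R(\theta_S)-R(\theta_T)$. □

*Proof of Theorem 4.1.* It suffices to consider an improving $T$, of radius $q\le Q$. Divide its $2q$ exchanged examples into the $q$ highest scored and the $q$ lowest scored, and let $\tau$ separate these halves. If $j$ added examples lie in the upper half, exactly $j$ removed examples lie in the lower half. These examples form an exchange of radius $j$.

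The terms $d_i(h_i-\tau)$ are nonnegative on this smaller exchange and nonpositive elsewhere. Write their respective sums as $P_+$ and $-P_-$. Then $P_+$ is the prediction for the smaller exchange, so

$$0\le P_+\le\bar\Gamma_Q(S),\qquad \pi_T=P_+-P_-,\qquad \sum_i|d_i||h_i-\tau|=\pi_T+2P_-.$$

Stationarity at $\theta_T$ and (2) give $\|q_d\|\le\Lambda\|u\|$, and hence $\pi_T\le\Lambda\|v\|\|u\|$. Because $\sum_id_i=0$ and $\|d\|_1=2q/k$, condition (3) yields

$$\|H_dv\|\le\Lambda(\chi+\gamma\|v\|)\|u\|+2\gamma P_-+\frac{2\omega q}{k}.$$

Insert this in (10) and use $\|u\|\le\varrho$:

$$\Delta_T\le P_+-(1-2\gamma\varrho)P_-+\frac{2\omega q}{k}\|u\|-\frac{m'}2\|u\|^2.$$

Dropping the term in $P_-$ and maximizing over $\|u\|$ proves (4). If $\gamma=\omega=0$, the right side is at most $P_+-P_-=\pi_T$. □

**Lemma A.2** (Constants near the optimum)**.** *Fix a target centred at $\theta^*$ and a compact $K\subset\mathcal Z$. There are constants $m,\Lambda,C_0>0$ and a function $\varrho(\delta)\to0$ such that, for small $\delta$, every pool in $K$ and every $S$ with $\|\theta_S-\theta^*\|\le\delta$ satisfy $\|v\|\le C_0\delta$. They also satisfy (2) at every radius, with $\varrho=\varrho(\delta)$.*

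*Proof.* Choose a closed ball $\mathcal B_0\subset\Theta$ about $\theta^*$ on which $\nabla^2R\succeq2mI$. The derivatives of $\ell$ through order three are bounded on $K\times\mathcal B_0$, which gives $\Lambda$.

Consider the triples $(\theta,\nabla L(\theta,w),\nabla^2L(\theta,w))$ with $\theta\in\mathcal B_0$ and $w$ finitely supported in $K$. By Carathéodory's theorem they form a compact set. On the closed subset where the gradient vanishes, Assumption 3.1 makes the Hessian positive definite. Thus $H_S^{-1}$ is uniformly bounded, and $\|v\|\le C_0\delta$. The second inequality in (2) follows on $\mathcal B_0$ for small $\delta$.

An improving $T$ has $R(\theta_T)<R(\theta_S)\le R(\theta^*)+O(\delta^2)$. Since the target is centred, $\theta_S$ and all these fits lie in a ball about $\theta^*$ whose radius tends to zero. Take this ball as $\mathcal B$. □

## B Flatness and deformed exponential families

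**Lemma B.1** (Continuation)**.** *Let $V$ be a finite-dimensional space of functions on $\mathcal Z$. Then $V$ is closed under pointwise limits. If $f(z,\theta)$ is analytic and $f(\cdot,\theta)\in V$ on a nonempty open set of parameters, this holds on all of $\Theta$, with coefficients analytic in $\theta$.*

*Proof.* Choose points $z^j$ and a basis $e_j$ of $V$ with $e_i(z^j)=\delta_{ij}$. A function $f$ lies in $V$ exactly when $f(z)=\sum_jf(z^j)e_j(z)$ for all $z$. This identity survives pointwise limits and analytic continuation in $\theta$. □

**Lemma B.2** (Deformed families are flat)**.** *A deformed exponential family satisfies (7) near every regular $\theta^*$, with coefficients continuous in $\theta$. For an exponential family, $\kappa=0$.*

*Proof.* Under (5), $g=\nabla a-(D\eta)^\top t$. Regularity makes $D\eta$ invertible near $\theta^*$. Thus $t$ is affine in $g$, and $A$ is affine in $t$.

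Under (6), put $f=e^{-\kappa\ell}=\eta^\top t$, so that

$$\nabla f=-\kappa fg,\qquad \nabla^2f=-\kappa f\,(A-\kappa gg^\top).\tag{11}$$

A linear dependence among $\eta,\partial_1\eta,\dots,\partial_p\eta$ at $\theta^*$ would place all gradients $g(z,\theta^*)$ in an affine hyperplane, contrary to regularity. These vectors therefore form a basis of $\mathbb R^{p+1}$ near $\theta^*$. Expand each $\partial_i\partial_j\eta$ in this basis and apply (11) to obtain (7). □

The converse uses a compatibility argument of the kind behind the classical Codazzi equations.

**Lemma B.3** (Integrating flatness)**.** *If $p\ge2$ and $\ell$ is flat on a nonempty open set of regular parameters, it is a deformed exponential family.*

*Proof.* Work in a small ball about a point $\theta_0$ of this set. The range of $g(\cdot,\theta)$ has interior, so a polynomial in $g$ that vanishes for all $z$ is zero. Interpolation at finitely many fixed examples shows that $\kappa$, $B$ and $C$ are analytic in $\theta$.

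In this proof, subscripts denote coordinates and the index $b$ is summed. Differentiate $A_{ij}=\kappa g_ig_j+B_{ij}^bg_b+C_{ij}$ with respect to $\theta_l$, and subtract the same equation with $j$ and $l$ interchanged. Third derivatives are symmetric, so modulo terms affine in $g$,

$$0\equiv g_i(g_j\partial_l\kappa-g_l\partial_j\kappa)+\kappa(A_{il}g_j-A_{ij}g_l)+(B_{ij}^bA_{bl}-B_{il}^bA_{bj}).$$

Substitute (7) again. Modulo affine terms, the second summand is $\kappa(B_{il}^bg_bg_j-B_{ij}^bg_bg_l)$, and the third is its negative. The first summand must therefore vanish as a polynomial. Taking $j\ne l$ gives $\partial_l\kappa=0$, so $\kappa$ is constant.

If $\kappa\ne0$, put $f=e^{-\kappa\ell}$. Equation (11) becomes

$$\partial_i\partial_jf=B_{ij}^b\partial_bf-\kappa C_{ij}f.$$

Along segments from $\theta_0$, the vector $(f,\nabla f)$ solves a linear differential equation whose coefficients do not depend on $z$. Thus $f(\cdot,\theta)$ lies in the span of the $p+1$ components of $t=(f,\nabla f)(\cdot,\theta_0)$. Lemma B.1 gives (6).

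If $\kappa=0$, the same argument applies to $(1,g)$. The components of $g(\cdot,\theta)$ lie in the span of $1$ and the components of $t=g(\cdot,\theta_0)$. By integration, so does $\ell(\cdot,\theta)-\ell(\cdot,\theta_0)$. Lemma B.1 gives (5). □

For four examples and a fixed parameter, write $g_j$ and $A_j$ for their gradients and Hessians. Call them *balanced* if $g_1+g_2=g_3+g_4$, and put

$$D=A_3+A_4-A_1-A_2.$$

Near a point where $\partial_zg$ is surjective, the submersion theorem gives coordinates $z=(y,\xi)$ on a product of balls, with $y=g(z,\theta)$. We call this a *gradient chart*.

**Lemma B.4** (Four examples detect flatness)**.** *Let $p\ge2$, and fix $\theta$ and a gradient chart. Suppose $D\nu=0$ for every balanced quadruple in the chart and every unit vector $\nu$ such that $\nu^\top g_1=\dots=\nu^\top g_4<0$. Then $\ell$ is flat at $\theta$.*

*Proof.* Take $z_1$ and $z_3$ with the same gradient $y\ne0$, and let $z_2=z_4=z_1$. Then $(A_3-A_1)\nu=0$ whenever $\nu^\top y<0$, so $A_3=A_1$. By continuity this extends to $y=0$. Hence $A$ is a function $A(y)$ on the chart.

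Next use the gradients $y,y,y+se,y-se$ with $e\perp\nu$, and let $s\to0$. This gives $\partial_e^2A(y)\nu=0$ when $\nu^\top y<0$. Changing the sign of $\nu$ and using continuity in $y$ removes that restriction.

The symmetric matrix $M(e)=\partial_e^2A(y)$ therefore annihilates $e^\perp$, so it is a multiple of $ee^\top$. Its entries are quadratic forms in $e$, and

$$e_2^2M_{11}(e)=e_1^2M_{22}(e).$$

Thus $e_1^2$ divides $M_{11}$, and the multiple does not depend on $e$. Write $M(e)=2\kappa(y)ee^\top$. Polarization gives

$$\partial_a\partial_bA_{ij}=\kappa(y)(\delta_{ai}\delta_{bj}+\delta_{aj}\delta_{bi}).$$

For any $l$, choose $j\ne l$. Then $2\partial_l\kappa=\partial_j(\partial_l\partial_jA_{jj})=0$. So $\kappa$ is constant and $A(y)-\kappa yy^\top$ is affine. This proves (7) on the chart, and analyticity in $z$ extends it to $\mathcal Z$. □

## C Violating exchanges and the two classifications

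**Lemma C.1** (Replicated two-swap)**.** *Let $g(z_0,\theta_0)=0$, and take any examples $z_1,\dots,z_4$. Evaluating at $\theta_0$, put*

$$H=A(z_0,\theta_0),\qquad v_0=H^{-1}\nabla R,\qquad x=H^{-1}(g_3+g_4-g_1-g_2),$$

$$E=-(Dv_0)^\top x-\tfrac12x^\top\{\nabla^2R-\nabla^3\ell(z_0,\cdot)[v_0]\}x.$$

*Let $S$ contain $k-2r$ copies of $z_0$ and $r$ copies each of $z_1,z_2$. Let $T$ replace the latter by $r$ copies each of $z_3,z_4$. As $\varepsilon=r/k\to0$, the fit $\theta_S$ tends to $\theta_0$, the score of $z_j$ tends to $g(z_j,\theta_0)^\top v_0$, and*

$$\Delta_T-\pi_T=\varepsilon^2(E+o(1)).$$

*Proof.* By the implicit function theorem and uniqueness of stationary points, the fit is smooth in the five weights near the point mass at $z_0$. This gives the two limits, together with $u=-\varepsilon(x+o(1))$ and $H_dv=\varepsilon(Dv_0+o(1))$. Substitute in (10). □

*Proof of Theorem 4.3, part 1.* Apply Lemma B.2 at $\theta_S$, and set

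$$X_\tau y=\kappa\tau y+B[y]v,\qquad c_\tau=Cv.$$

Then $A_iv-X_\tau g_i-c_\tau=\kappa(h_i-\tau)g_i$. The gradients are uniformly bounded, and $|\tau|=O(\|v\|)$. By Lemma A.2, condition (3) holds with $\omega=0$, $\gamma=O(1)$ and $\chi=O(\delta)$, while $\varrho\to0$. Theorem 4.1 applies for small $\delta$, uniformly in the pool, budget and radius. □

*Proof of Theorem 4.3, part 2.* Density follows from Lemma B.3. Let $\theta^*$ be a regular parameter at which $\ell$ is not flat, with witnessing example $z^*$. Put $H=A(z^*,\theta^*)$ and $H_R=\nabla^2R(\theta^*)$.

By Lemma B.4, a gradient chart about $z^*$ contains a balanced quadruple $z_1,\dots,z_4$, with gradients $y_j$, such that for some unit vector $\nu$,

$$\nu^\top y_j=\tau<0\quad(1\le j\le4),\qquad b:=D\nu\ne0.$$

Choose $e$ with $\nu^\top e>0$ and $b^\top H^{-1}e\ne0$. Interchanging the two pairs if needed makes the last quantity negative. After scaling $e$ down,

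$$E_0:=-2b^\top H^{-1}e-2e^\top H^{-1}H_RH^{-1}e>0.$$

Let $K\subset\mathcal Z$ be a compact neighbourhood of these five examples.

**Moving the fit.** Put $\theta^\delta=\theta^*+\delta H_R^{-1}H\nu$. Regularity gives $z_0^\delta\to z^*$ with $g(z_0^\delta,\theta^\delta)=0$. The corresponding response is

$$v^\delta=A(z_0^\delta,\theta^\delta)^{-1}\nabla R(\theta^\delta)=\delta(\nu+o(1)).$$

**Separating the scores.** Let $\Pi^\delta$ be orthogonal projection onto the hyperplane $\{y:y^\top v^\delta=\tau\|v^\delta\|\}$. It is affine, so it preserves balance, and $\Pi^\delta y_j\to y_j$. Since $\partial_zg$ is surjective at each $z_j$, there are $z_j^\delta\to z_j$ with

$$g(z_j^\delta,\theta^\delta)=\begin{cases}\Pi^\delta y_j,&j=1,2,\\ \Pi^\delta y_j+\delta e,&j=3,4.\end{cases}$$

For small $\delta$, the limiting scores in Lemma C.1 satisfy

$$h_1=h_2<h_3=h_4<h_0=0.\tag{12}$$

The other quantities in that lemma are $x=2\delta(H^{-1}e+o(1))$ and $Dv^\delta=\delta(b+o(1))$. Hence $E=\delta^2(E_0+o(1))$.

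**Forming the pool.** Fix a small $\delta$, let $r=\lfloor Q/2\rfloor\ge Q/3$, and form $S$ and $T$ as in Lemma C.1. The pool is their union with one more unselected copy of $z_1^\delta$, so that $Q\le N-k$.

For $Q/k$ small enough, the strict inequalities in (12) persist at $\theta_S$. Then $T$ consists of the $k$ highest scored examples and has radius $2r\le Q$. Therefore $\pi_T=\bar\Gamma_Q(S)$, and

$$\mathrm{Reg}_{k,\le Q}(S)\ge\Delta_T\ge\bar\Gamma_Q(S)+\frac{E_0}{18}\,\delta^2\left(\frac Qk\right)^2.$$

Finally, $\|\theta_S-\theta^*\|\le(1+\|H_R^{-1}H\nu\|)\delta$ for small $Q/k$. Rescaling $\delta$ by this constant proves (8). □

*Proof of Theorem 4.4.* For (c)⇒(b), repeat the proof of Theorem 4.3, part 1, with $\kappa=0$. That argument does not use $p\ge2$. Now $\gamma=\omega=0$, so the last assertion of Theorem 4.1 applies. The implication (b)⇒(a) is immediate.

Assume (a), with $K$ a compact neighbourhood of an example $z^*$ witnessing regularity. Near $\theta^*$, choose a smooth solution $z(\theta)$ of $g(z(\theta),\theta)=0$ through $z^*$, and define the $C^1$ vector field

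$$v(\theta)=A(z(\theta),\theta)^{-1}\nabla R(\theta).$$

**The Hessian action is affine.** Fix $\theta\ne\theta^*$ close to $\theta^*$, so that $v(\theta)\ne0$. Put $H=A(z(\theta),\theta)$, and take a gradient chart about $z^*$ inside $K$.

Suppose a balanced quadruple in this chart has $b=Dv(\theta)\ne0$. As above, after possibly interchanging its pairs, choose $e$ with $v(\theta)^\top e>0$ and $b^\top H^{-1}e<0$. Move $z_3$ so that its gradient increases by $se$. Lemma C.1, with $z_0=z(\theta)$, then has

$$E=-s\,b^\top H^{-1}e+o(s)>0$$

for small $s>0$. With $r=1$ and $k$ large, this gives $\Delta_T>\pi_T>0$, contrary to (a).

Thus $Dv(\theta)=0$ for all balanced quadruples in the chart. It follows that $A(z,\theta)v(\theta)$ depends only on the gradient there and is midpoint affine in it. It is continuous, hence affine. Analyticity in $z$ gives

$$A(z,\theta)v(\theta)=X(\theta)g(z,\theta)+c(\theta)\qquad\text{for all }z\in\mathcal Z.\tag{13}$$

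Evaluating at $p+1$ fixed examples whose gradients are affinely independent at $\theta^*$ shows that $X$ and $c$ are continuous.

**Following the target to its optimum.** Let $\theta_s$ solve $\dot\theta_s=-v(\theta_s)$, starting near $\theta^*$. Along this path,

$$\frac{d}{ds}R(\theta_s)=-\nabla R^\top A(z(\theta_s),\theta_s)^{-1}\nabla R.$$

The path stays in a small compact sublevel set, in which the right side is negative except at $\theta^*$. Hence $\theta_s\to\theta^*$. By (13),

$$\frac d{ds}g(z,\theta_s)=-X(\theta_s)g(z,\theta_s)-c(\theta_s),$$

with coefficients independent of $z$.

Let $V(\theta)$ be the span of $1$ and the components of $g(\cdot,\theta)$. The last equation gives $V(\theta_s)\subseteq V(\theta_0)$. Letting $s\to\infty$ and using Lemma B.1 gives $V(\theta^*)\subseteq V(\theta_0)$. Regularity makes $\dim V(\theta^*)=p+1$, so the two spaces are equal.

The starting point was arbitrary, so $V(\theta)=V(\theta^*)$ on a neighbourhood of $\theta^*$. Integrating along segments gives $\ell(\cdot,\theta)-\ell(\cdot,\theta^*)\in V(\theta^*)$ there. Lemma B.1 extends this to $\Theta$, which proves (5) with $t=g(\cdot,\theta^*)$. □
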